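# A Square-Root Law for Dynamic Response to Epidemics and Cyber Attacks in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study network response over an unbounded number of periods. In each period an operator chooses which nodes to close, and must keep each node's probability of contracting an infection below a given bound. An infection lasts at most τ periods unless it is renewed. Attacks and transmissions may be arbitrarily dependent, provided that their law is stationary and can be sampled.

Suppose that some feasible schedule loses a fraction ε of the utility. We compute a periodic schedule that loses O(√(τε/κ)) and meets the bounds within a factor 1 + κ. The algorithm is randomized, and its running time is polynomial in the network size, τ, 1/ε, 1/κ and the reciprocal of the smallest bound.

We then show that improving on the order √(τε) is NP-hard, even if the bounds may be exceeded by any constant factor. For independent symmetric transmissions, the same lower bound holds under the Unique Games Conjecture. Without the conjecture, a loss of ε^0.91 is NP-hard to attain in that model for fixed τ and small ε.

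Keywords: Network optimization, stochastic programming, hardness of approximation, cybersecurity, epidemiology.

AMS-MSC2020: 90C35, 90C15, 68W25, 68Q17, 92D30.

## 1 Introduction and Background

A network under continual attack has to be defended repeatedly, and each decision changes the risks faced afterwards. Goldberg, Leyffer and Safro [8] formulate the decision for a single period: maximize the weight of the open edges, subject to a bound on the infection probability of every open node. They prove NP-hardness, use Hunter's inequality to avoid assuming independence, and leave the dynamic setting to future work. Dependence is hard to avoid in that setting, since the spread of the infection itself correlates the nodes.

This paper determines, up to a constant factor, the loss that can be guaranteed efficiently in the dynamic problem when the optimal loss is small and a fixed relative error in the probability bounds is allowed. The guarantee is attained by alternating a block of targeted closures with a brief shutdown of the whole network.

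Two simpler approaches fail. Solving the one-period problem repeatedly can lose almost all the utility (Example 1). Under dependence, finding a fixed set of closures that retains even a small constant fraction of the utility is NP-hard, even when a nearly lossless one exists (Proposition 4). The following subsections review the closest earlier work.

### 1.1 Models with a Single Decision

Leyffer and Safro [12] develop multiscale heuristics for the one-period problem. For an entire stochastic outbreak, Sambaturu et al. [13] and Babay et al. [1] select one set of nodes or edges to remove by rounding a linear program over sampled scenarios. For edge removal in general graphs, [1] obtains factors O(n^{2/3}) in both cost and expected infections.

The related length-bounded cut problem has an approximation factor proportional to the length bound [2]. For vertex cuts, Lee [11] shows that this is optimal under the Unique Games Conjecture (UGC) of Khot [9], using ideas of Svensson [15]. Our relaxation is a time-indexed version of those in [1, 13], and our rounding is the usual threshold rule for short paths.

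### 1.2 Time-Varying Responses

Somers and Manchester [14] optimize interventions in several stages for a linearized mean-field model. Drakopoulos, Ozdaglar and Tsitsiklis [7] study the allocation of cures when the infected set is observed. Periodic lockdowns have been analyzed in population models [4], and balancing the cost of an interruption against a loss that grows between interruptions is familiar from checkpointing [16].

We know of no earlier approximation guarantee on general networks against the best time-varying closure schedule for the exact stochastic process. Hardness of a static cut problem does not carry over automatically, since a schedule can move its cut or interrupt the spread altogether. Lemma 7 supplies the missing transfer.

## 2 Preliminary Analysis and Models

We first define the dynamic model and then state the results.

### 2.1 Dynamic Network Response

Let $G=(V,E)$ have $n$ nodes, and edge weights $W_{ij}\ge0$ that sum to one. A *schedule* $x$ specifies $x_{i,t}\in\{0,1\}$ for every node $i$ and period $t\ge1$, where $1$ means open. With the utility function of [8], its *loss* is

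$$\mathcal L(x)=\liminf_{M\to\infty}\frac1M\sum_{t=1}^M\Big(1-\sum_{\{i,j\}\in E}W_{ij}x_{i,t}x_{j,t}\Big).$$

A random *scenario* specifies three things for each period $t$:

- the nodes that are attacked from outside;
- the ordered pairs of neighbors $(j,i)$ for which there is a *contact* from $j$ to $i$;
- a duration $D_{i,t}\in\{1,\dots,\tau\}$ for each node.

The network starts uninfected. Node $i$ *contracts* the infection in period $t$ if it is open and either is attacked or has a contact from an open, infectious neighbor. It is then infectious in periods $t+1,\dots,t+D_{i,t}$, whether open or not. A node may contract the infection repeatedly, including while it is infectious.

Let $y_{i,t}(x)$ indicate that $i$ contracts the infection in period $t$. Given bounds $T_i\in(0,1]$, a schedule is *$\rho$-feasible* if

$$P\big(y_{i,t}(x)=1\big)\le\rho T_i\qquad\text{for all } i,t. \tag{1}$$

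It is *feasible* if (1) holds with $\rho=1$. We write $T_{\min}=\min_iT_i$.

We assume that the law of the scenario is *stationary*, meaning invariant under shifts of time, and that its first $H$ periods can be sampled in time polynomial in $H$ and the input size.

In the *independent model*, all attacks and contacts are independent, with probabilities $\pi_i$ and $p_{ij}$, and every duration equals $\tau$. The model is *symmetric* if $p_{ij}=p_{ji}$. Even here, (1) refers to the exact process, whose node states are correlated.

**Example 1.** Take the path $1,2,3$ with $\tau=1$ and contacts that always occur. Node 1 is attacked in every period, and the other nodes never are. Let $W_{12}=\varepsilon$, $W_{23}=1-\varepsilon$, $T_1=T_2=1$ and $T_3=1/2$. Closing node 1 permanently is feasible and loses $\varepsilon$.

Maximizing the utility one period at a time instead keeps everything open for two periods. Node 2 is then infectious, so nodes 2 and 3 cannot both be open. The best remaining choice is to open nodes 1 and 2, which reinfects node 2. This repeats forever, and the loss is $1-\varepsilon$.

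### 2.2 Bounding the Lost Utility

**Theorem 1.** *Let $\varepsilon>0$ and $\kappa\in(0,1]$ be given, and suppose that some feasible schedule has loss at most $\varepsilon$. With probability at least $0.99$, Algorithm 1 returns a periodic $(1+\kappa)$-feasible schedule with loss at most*

$$7\sqrt{\tau\varepsilon/\kappa}.$$

*Its running time is polynomial in the input size, $\tau$, $1/\varepsilon$, $1/\kappa$ and $1/T_{\min}$.*

The proof is given in Section 3. The next theorem shows that the dependence on both $\tau$ and $\varepsilon$ is optimal.

**Theorem 2.** *Fix $\rho\ge1$, an integer $\tau\ge1$, and $\varepsilon>0$ with $\tau\varepsilon\le10^{-5}$. It is NP-hard to distinguish between the following cases:*

1. *Some feasible schedule has loss at most $\varepsilon$.*
2. *Every $\rho$-feasible schedule has loss greater than $\sqrt{\tau\varepsilon}/200$.*

*This holds when the scenario law is an explicitly listed uniform mixture of symmetric independent models. Under UGC it holds for a single symmetric independent model.*

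Without UGC, we can still exclude a guarantee linear in $\varepsilon$ for the independent model.

**Theorem 3.** *Fix $\rho\ge1$ and $\tau\ge1$. For every sufficiently small fixed $\varepsilon>0$, it is NP-hard in the symmetric independent model to distinguish instances having a feasible schedule of loss at most $\varepsilon$ from those in which every $\rho$-feasible schedule has loss greater than $\varepsilon^{0.91}$.*

Finally, the variation over time in Theorem 1 is essential. Call a schedule *static* if $x_{i,t}$ does not depend on $t$.

**Proposition 4.** *Fix $\rho\ge1$, $\tau\ge1$ and $\varepsilon\in(0,1/2)$. For the mixtures of Theorem 2, it is NP-hard to distinguish instances having a feasible static schedule of loss at most $\varepsilon$ from those in which every $\rho$-feasible static schedule has loss greater than $1-\varepsilon$. Under UGC this holds in the symmetric independent model.*

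The three lower bounds are proved in Appendices A–D. In all of the instances, $1/T_{\min}$ is polynomial in the input size, so Algorithm 1 runs on them in polynomial time.

## 3 Computational Techniques

A *block* is a schedule for periods $1,\dots,H$, run from an uninfected start. We optimize one block and then repeat it.

### 3.1 A Relaxation over Sampled Scenarios

Put $\gamma=\kappa/4$, and draw $N=\lceil(nH+3)/(\gamma T_{\min})^2\rceil$ independent scenarios of length $H$. Call the sample *accurate* if, for every block and every $(i,t)$, the sample frequency of $y_{i,t}=1$ is within $\gamma T_{\min}$ of its probability. By Hoeffding's inequality, the sample is inaccurate with probability at most

$$2nH\,2^{nH}e^{-2nH-6}<0.01.$$

In the following linear program, $\omega$ ranges over the sample, $t\le H$, and all variables lie in $[0,1]$:

$$
\begin{aligned}
\text{minimize}\quad&\frac1H\sum_t\sum_{\{i,j\}\in E}W_{ij}\zeta_{ij,t}&&&&\text{(2a)}\\
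\text{subject to}\quad&\zeta_{ij,t}\ge z_{i,t},\quad\zeta_{ij,t}\ge z_{j,t}&&\{i,j\}\in E,&&\text{(2b)}\\
&d^\omega_{i,t}\le z_{i,t}&&\text{if $i$ is attacked at $t$ in $\omega$},&&\text{(2c)}\\
&d^\omega_{i,t}\le d^\omega_{j,s}+z_{j,t}+z_{i,t}&&\text{if $j$ contacts $i$ at $t$ in $\omega$ and } s<t\le s+D^\omega_{j,s},&&\text{(2d)}\\
&\frac1N\sum_\omega(1-d^\omega_{i,t})\le(1+\gamma)T_i&&i\in V.&&\text{(2e)}
\end{aligned}
$$

Here $z$ relaxes $1-x$, and $d$ relaxes $1-y$.

**Lemma 5.** *If the sample is accurate, the optimal value of (2) is at most the loss of every feasible schedule.*

*Proof.* Regard any $H$ consecutive periods of a feasible schedule as a block $x$. Removing infections that began earlier can only decrease the indicators $y_{i,t}$. By stationarity, the block therefore satisfies (1) with $\rho=1$.

Set $z=1-x$, $d^\omega=1-y^\omega(x)$ and $\zeta_{ij,t}=1-x_{i,t}x_{j,t}$. Constraints (2b)–(2d) follow from the definitions, and (2e) follows from accuracy. The objective equals the average loss over these $H$ periods. The infimum of this average over all windows is at most the loss of the schedule. ∎

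### 3.2 Rounding and Periodic Shutdown

**Lemma 6.** *Suppose that the sample is accurate. Given a solution of (2) with value $\Lambda$, close node $i$ in period $t$ exactly when $z_{i,t}>\theta:=\gamma/(2H)$. The resulting block is $(1+\kappa)$-feasible and has average loss at most $8H\Lambda/\kappa$.*

*Proof.* An edge is lost in period $t$ only if $\zeta_{ij,t}>\theta$. Hence the average loss is at most $\Lambda/\theta=8H\Lambda/\kappa$.

Under the rounded block, $y^\omega_{i,t}=1$ implies $d^\omega_{i,t}\le2t\theta$. For an attack this follows from (2c). For a transmission it follows from (2d) by induction on $t$, because both endpoints are open.

Every sampled scenario with $y^\omega_{i,t}=1$ thus contributes at least $1-\gamma$ to the sum in (2e). By accuracy and $\gamma\le1/4$,

$$P(y_{i,t}=1)\le\Big(\frac{1+\gamma}{1-\gamma}+\gamma\Big)T_i\le(1+4\gamma)T_i.\qquad∎$$

**Algorithm 1.** Computing a periodic response.

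1. Set $H=\lceil\frac13\sqrt{\kappa\tau/\varepsilon}\,\rceil$.
2. Sample $N$ scenarios and solve (2).
3. Round the solution as in Lemma 6.
4. Output the following cycle, to be repeated forever: run the rounded block, then close all nodes for $\tau$ periods.

*Proof of Theorem 1.* Suppose that the sample is accurate. No node contracts the infection during a shutdown, and all earlier infections have expired when it ends. Every cycle therefore starts uninfected. Stationarity and Lemma 6 give $(1+\kappa)$-feasibility.

Let $w=\sqrt{\tau\varepsilon/\kappa}$. The loss bound is trivial unless $w<1/7$. In that case, Lemmas 5 and 6 bound the loss by

$$\frac{8H\varepsilon}{\kappa}+\frac{\tau}{H}\le\frac83w+8w^2+3w\le7w.$$

Program (2) has $O(Nn^2H^2)$ constraints, which gives the running time. ∎

### 3.3 Random Cures and Delayed Feedback

Suppose, as in [5], that each node is cured independently with probability $\delta$ at the end of each period. Durations are then unbounded, but Lemmas 5 and 6 do not use a bound on them. A shutdown of length $\tau$ leaves an infectious node with probability at most $n(1-\delta)^\tau$. Theorem 1 therefore holds with

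$$\tau=\big\lceil\delta^{-1}\ln\big(2n/(\kappa T_{\min})\big)\big\rceil$$

and with feasibility factor $1+2\kappa$.

If different periods are independent, the benchmark in Theorem 1 may also be a randomized policy that observes the scenario with a delay of at least $H$ periods. Its loss is then measured in expectation. In any window of length $H$, such a policy selects a random block independently of that window's scenario. Averaging the corresponding vectors $(z,d,\zeta)$ proves Lemma 5 for this benchmark.

## 4 Conclusion

For stationary attacks and transmissions with arbitrary dependence, and a fixed relative error in the probability bounds, an optimal loss of $\varepsilon$ can be converted efficiently into a loss of order $\sqrt{\tau\varepsilon}$. Improving this order is NP-hard. The guarantee is informative when $\tau\varepsilon$ is small, and it requires that all nodes can be closed at once. For independent transmissions, our matching lower bound assumes UGC. Our unconditional results leave the best exponent of $\varepsilon$ in that model between $1/2$ and $0.91$.

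## A Reservoirs of Infection

Consider a *base network* with node set $U$, bounds $T_v$, and a stationary law of attacks and contacts. Fix $\alpha\in(0,1]$ and an integer $h\ge2\tau$, and put $J=\lceil h/\alpha\rceil$.

Divide periods $1,\dots,3h$ into $h$ *slots* of three periods each. An attack or contact occurs *in a slot* if it occurs in the slot's middle period. We use the following two conditions.

**(Y)** There is a set $Z\subseteq U$ with $|Z|\le\alpha|U|$ and the following property. Each $v\notin Z$ has probability at most $T_v$ of being reachable within $U\setminus Z$ from an attacked node, when all attacks and contacts of periods $1,\dots,J$ may be used in any order.

**(N)** For all sets of slots $(O_v)_{v\in U}$ with $\sum_v|O_v|\ge h|U|/2$, some node $v$ is reached with probability greater than $\rho hT_v$. Here *reached* means that there are nodes $v_0,\dots,v_r=v$ and slots $s_0<\dots<s_r$ such that:

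- $v_0$ is attacked in slot $s_0\in O_{v_0}$;
- for each $j\ge1$, node $v_{j-1}$ contacts $v_j$ in slot $s_j\in O_{v_{j-1}}\cap O_{v_j}$.

The next lemma lets the infection wait at a node until the next edge opens, and makes it expensive to clear the waiting infection.

**Lemma 7.** *A base network can be extended in polynomial time to an instance with the following properties. Under (Y), some feasible schedule has loss at most $2\alpha\tau/h$. Under (N), every $\rho$-feasible schedule has loss at least $\tau/(18h)$.*

*Proof.* For each $v\in U$, add nodes $v',v''$ that are never attacked and have bound $T_v$. Join $v,v',v''$ in a triangle whose contacts always occur. All durations equal $\tau$. With $\sigma=\tau/h\le1/2$, set

$$W_{vv'}=\frac{\sigma}{|U|},\qquad W_{v'v''}=\frac{1-\sigma}{|U|},$$

and give all other edges weight zero.

Under (Y), close $Z$ for $J$ periods, close everything for $\tau$ periods, and repeat. Each cycle starts uninfected. A node in the triangle of $v$ can contract the infection only if $v\notin Z$ and $v$ is reachable as in (Y) during that cycle. The schedule is therefore feasible, and its loss is at most $\alpha\sigma+\tau/J\le2\alpha\tau/h$.

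Now assume (N), and consider a schedule with loss less than $\sigma/18$. Some window of $3h$ periods has total loss less than $\tau/6$. By stationarity, (N) applies to this window.

Call $v$ *reset* if the edge $v'v''$ is lost in at least $\tau$ periods of the window. Each reset node accounts for a loss of at least $\tau/(2|U|)$, so fewer than $|U|/3$ nodes are reset.

Call a slot *available* for $v$ if its whole triangle is open throughout the slot. Each unavailable node–slot pair accounts for a loss of at least $\sigma/|U|$, so there are fewer than $h|U|/6$ such pairs. Let $O_v$ be empty if $v$ is reset, and let it consist of the available slots otherwise. Then $\sum_v|O_v|\ge h|U|/2$.

Suppose that $v$ contracts the infection in the middle of a slot of $O_v$. Then $v'$ and $v''$ contract it in the next period. At least one of them is infectious in every later period of the window. Otherwise, there would be $\tau$ consecutive periods in which one was infectious and failed to infect the other, and $v$ would be reset.

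Consequently, in every later slot of $O_v$, node $v$ contracts the infection in the first period and is infectious in the middle period. Every sequence described in (N) thus carries the infection to its last node. Some $v$ contracts it in one of the $h$ middle periods with probability greater than $\rho hT_v$, so (1) fails in at least one of them. ∎

The extension preserves symmetry and independence.

## B Proof of Theorem 2

For fixed $k\ge3$ and $\beta>0$, consider a list $\mathcal F$ of acyclic digraphs on a common set $V_0$ of $m$ vertices. It is NP-hard to distinguish between these cases:

- **(a)** Some $Z_0\subseteq V_0$ with $|Z_0|\le3m/k$ meets every $k$-vertex directed path of every $F\in\mathcal F$.
- **(b)** Every set of at least $\beta m$ vertices contains a $k$-vertex directed path of some $F\in\mathcal F$.

Indeed, Dinur et al. [6] prove, for arbitrarily small $\beta$, that it is NP-hard to distinguish $k$-uniform hypergraphs with a vertex cover of relative size at most $1/(k-1)+\beta$ from those in which every vertex set of relative size $\beta$ contains an edge. Their vertex weights can be removed by duplicating vertices. We turn each hyperedge into one digraph consisting of a path through its vertices.

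Under UGC, Svensson [15] proves the same hardness for a single acyclic digraph, with $|Z_0|\le m/(k-1)$.

**The layered network.** Given constants $L$, $J$ and $R\ge1$, let $U=V_0\times\{1,\dots,L\}$, and call the second coordinate the *layer*. Put

$$Q=J|U|,\qquad\eta=\frac1{4RQ^k|\mathcal F|},\qquad T_{(v,b)}=2Q^k\eta^{kb-k+2}.$$

The scenario first draws $F$ uniformly from $\mathcal F$ and keeps it forever. Given $F$, all attacks and contacts are independent, with these probabilities in each period:

- Node $(v,a)$ is attacked with probability $\eta^{ka}$.
- For each arc $(u,v)$ of $F$ and all $a<b$, a contact in each direction between $(u,a)$ and $(v,b)$ has probability $\eta^{k(b-a)-1}$.

There are no other contacts. This law is stationary, and it is independent when $|\mathcal F|=1$.

Given $F$, the *weight* $w(P)$ of a walk $P$ is the attack probability of its first node times the contact probabilities of its edges. Let $r(P)$ denote its number of edges.

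**Lemma 8.** *(i) In case (a), let $Z=Z_0\times\{1,\dots,L\}$. For every $F$, the walks that avoid $Z$ and end at $(v,b)$ satisfy*

$$\sum_PJ^{r(P)+1}w(P)\le T_{(v,b)}.$$

*(ii) A walk on $k$ nodes with increasing layers that ends at $(v,b)$ satisfies $w(P)/|\mathcal F|=2RT_{(v,b)}$.*

*Proof.* Consider a walk in (i) with $r$ edges, of which $g$ go down. Each run of upward edges projects to a directed path of $F$ that avoids $Z_0$, and so has at most $k-2$ edges. Hence

$$r\le k-2+g(k-1).$$

Let $\Delta\ge g$ be the total downward displacement. The exponent of $\eta$ in $w(P)$ is

$$kb+2k\Delta-r\ \ge\ kb-k+2+gk.$$

At most $|U|^r$ walks with $r$ edges end at a given node. For fixed $g$, the sum of $J^{r+1}$ over the relevant walks is therefore at most $Q^{(g+1)k}$. The sum in (i) is at most

$$Q^k\eta^{kb-k+2}\sum_{g\ge0}(Q\eta)^{gk}\le T_{(v,b)}.$$

The walk in (ii) has weight $\eta^{kb-k+1}$, and the claim follows from the choice of $\eta$. ∎

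*Proof of Theorem 2.* Choose

$$k=\lceil\sqrt{\tau/\varepsilon}\,\rceil,\quad h=L=8k,\quad\alpha=3/k,\quad J=\lceil h/\alpha\rceil,\quad R=\lceil\rho\rceil h,\quad\beta=2^{-h^2}/3.$$

The assumption on $\tau\varepsilon$ gives $k\ge3$ and $h\ge2\tau$.

In case (a), condition on $F$. A simple path $P$ is supplied by the attacks and contacts of $J$ periods with probability at most $J^{r(P)+1}w(P)$. Lemma 8(i) gives (Y).

In case (b), take sets of slots as in (N). For $v\in V_0$, consider the set of pairs $(a,s)$ with $s\in O_{(v,a)}$. For at least $m/3$ vertices, this set has at least $h^2/4$ elements. At least $\beta m$ of these vertices have the same set, say $M_0$.

We find a staircase in $M_0$. Obtain $M'_j$ from $M_{j-1}$ by deleting the pair with the highest layer in each slot. Obtain $M_j$ from $M'_j$ by deleting the pair with the latest slot in each layer. Each round removes at most $2h$ pairs. Since $h^2/4>2h(k-1)$, the set $M_{k-1}$ is nonempty.

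Start from one of its pairs and reverse the rounds, moving alternately to a later slot and to a higher layer. This gives $a_1<\dots<a_k$ and $s_1<\dots<s_k$ with

$$(a_j,s_j)\in M_0\quad(1\le j\le k),\qquad(a_{j-1},s_j)\in M_0\quad(2\le j\le k).$$

By (b), the vertices that share $M_0$ contain a path $v_1,\dots,v_k$ of some $F$. Consider the event that this $F$ is drawn, that $(v_1,a_1)$ is attacked in slot $s_1$, and that $(v_{j-1},a_{j-1})$ contacts $(v_j,a_j)$ in slot $s_j$ for every $j\ge2$. By Lemma 8(ii), its probability exceeds $\rho hT_{(v_k,a_k)}$. Thus (N) holds.

Lemma 7 now gives loss at most $3\tau/(4k^2)\le\varepsilon$ in case (a). In case (b), since $k\le\frac43\sqrt{\tau/\varepsilon}$, every $\rho$-feasible schedule has loss at least

$$\frac{\tau}{144k}\ge\frac{\sqrt{\tau\varepsilon}}{192}.\qquad∎$$

## C Proof of Theorem 3

We use a consequence of the 2-to-2 Games Theorem [10]. For every sufficiently small fixed $\beta>0$, it is NP-hard to distinguish $m$-vertex graphs $G_0$ with an independent set of size at least $m/4$ from those with no independent set of size at least $\beta m$. By taking disjoint copies, we may assume that $m$ is large in terms of all constants.

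Fix $k$, and set

$$\alpha=(3/4)^k,\qquad h=4\cdot17^k,\qquad J=\lceil h/\alpha\rceil,\qquad\beta=2^{-h}/(7k).$$

**The base network.** Let $B=m^{16}$ and $n_j=B^j$. A level-0 *group* is a single node. A level-$j$ group consists of $B$ level-$(j-1)$ groups, called its *children*. Each child has a *type*, which is a vertex of $G_0$, and each type is used $B/m$ times. The children of one type form a *class*.

Two nodes in the same level-$j$ group, in classes whose types are adjacent in $G_0$, are joined by a level-$j$ edge. Its contact probability in each direction is $m^5/(n_jn_{j-1})$.

Let $U$ be a level-$k$ group. Every node has attack probability $m^3/n_k$ and bound $m^{-7}$. All attacks and contacts are independent.

**Lemma 9.** *If $G_0$ has an independent set $I$ with $|I|\ge m/4$, then (Y) holds.*

*Proof.* To *prune* a level-$j$ group, delete the nodes whose types at levels $1,\dots,j$ all lie outside $I$. This leaves its children with types in $I$ intact and prunes the other children. A pruned level-0 group is empty. Let $Z$ be the set deleted when $U$ is pruned. Then $|Z|\le\alpha|U|$.

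Call an edge *live* if a contact crosses it during the first $J$ periods. Edges are live independently. At level $j$, the probability is at most $\lambda/(n_jn_{j-1})$, where $\lambda=2Jm^5$.

Let $\chi_j$ be the largest expected size of a given node's live component in a pruned level-$j$ group, with $\chi_0=0$. We prove by induction that

$$\chi_j\le2(1+\lambda)n_{j-1}. \tag{3}$$

The level-$j$ edges of a simple live path divide it into edge-disjoint segments, each inside one child. By the van den Berg–Kesten inequality [3], the probability that increasing events occur on disjoint edge sets is at most the product of their probabilities.

Apply this inequality and sum over the endpoints of the segments. A segment contributes at most $n_{j-1}$ in an intact child, and at most $\chi_{j-1}$ in a pruned child. Each level-$j$ edge contributes at most $\lambda/n_{j-1}$.

Since $I$ is independent, no two consecutive segments lie in intact children. Put $\mu=\lambda\chi_{j-1}/n_{j-1}$, and let $s$ count the pruned segments after the first segment. Each of the $s+1$ gaps around them holds at most one intact segment. Therefore

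$$\chi_j\le n_{j-1}\sum_{s\ge0}\mu^s(1+\lambda)^{s+1}.$$

By induction, $\mu(1+\lambda)\le2\lambda(1+\lambda)^2/B\le1/2$ for large $m$. This proves (3).

The probability in (Y) is at most $J(m^3/n_k)\chi_k=O(m^{-8})$, which is below $m^{-7}$ for large $m$. ∎

**Lemma 10.** *If $G_0$ has no independent set of size at least $\beta m$, then (N) holds.*

*Proof.* At least $|U|/3$ nodes have $|O_v|\ge h/4=17^k$. Hence there is a set $S_0$ of at least $2^{-h}|U|/3$ nodes whose sets $O_v$ have $17^k$ slots in common. We use only these nodes and slots, and number the slots consecutively.

The level-0 *cells* are the singletons of $S_0$. For $j\ge1$, call a class of a level-$j$ group *heavy* if it contains at least $\beta n_j/m$ nodes of $S_{j-1}$. If a heavy class has an adjacent heavy class in the same group, its intersection with $S_{j-1}$ is a level-$j$ cell. Let $S_j$ be the union of these cells.

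Classes that are not heavy contain at most $\beta|U|$ nodes of $S_{j-1}$. In each group, the heavy classes with no heavy neighbor form an independent set of types. These classes also contain at most $\beta|U|$ nodes in total. Thus

$$|S_k|\ge|S_0|-2k\beta|U|>0.$$

We claim that the following holds with probability $1-o(1)$ as $m\to\infty$. For every $j$, any node of a level-$j$ cell can reach any other node of that cell within any $17^j-1$ consecutive slots, using contacts in increasing slots. This is trivial for $j=0$.

For the induction step, fix a level-$j$ cell $X$, an adjacent cell $Y$ in the same group, a starting node in $X$, and a range of $17^j-1$ slots. Divide the range into 17 intervals of length $17^{j-1}-1$, separated by 16 single slots.

Both $X$ and $Y$ are unions of level-$(j-1)$ cells, which we call *parts*. A part has between $\beta n_{j-1}/m$ and $n_{j-1}$ nodes, so each side has at least $\beta B/m$ parts. In one slot, a given part contacts a given part on the opposite side with probability at least

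$$1-e^{-\beta^2m^3/B}\ \ge\ q:=\frac{\beta^2m^3}{2B}\ \ge\ m^{-14}.$$

These events are independent over ordered pairs of parts and over slots.

Let $R_0$ consist of the starting part. Let $R_i$ consist of the parts on the opposite side that are contacted from $R_{i-1}$ in the $i$th single slot. Given a nonempty $R_{i-1}$, the size of $R_i$ is a sum of independent indicators with mean at least

$$\frac{\beta B}{2m}\min\{1,q|R_{i-1}|\}=\Omega(m^2).$$

By Chernoff's inequality, it is at least half this value except with probability $e^{-\Omega(m^2)}$. For large $m$ this gives

$$q|R_i|\ge m\min\{1,q|R_{i-1}|\}.$$

Hence $q|R_{15}|\ge m$, and $R_{16}$ misses any given part of $X$ with probability at most $e^{-m}$. By induction, the 17 intervals suffice for all movement inside parts. A union bound over the polynomially many cells, nodes and ranges proves the claim.

A level-$k$ cell has at least $\beta n_k/m$ nodes. It is attacked in the first slot with probability at least $1-e^{-\beta m^2}$. By the claim, any fixed node of this cell is therefore reached with probability $1-o(1)$, which exceeds $\rho hm^{-7}$. ∎

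*Proof of Theorem 3.* Choose the least $k$ for which

$$2\alpha\tau/h=\tfrac\tau2(3/68)^k\le\varepsilon.$$

For small $\varepsilon$ we have $h\ge2\tau$. Lemmas 7, 9 and 10 give a gap between loss at most $\varepsilon$ and loss at least

$$\frac{\tau}{72\cdot17^k}=\Omega(\varepsilon^{c}),\qquad c=\frac{\ln17}{\ln(68/3)}<0.908.$$

The latter exceeds $\varepsilon^{0.91}$ for sufficiently small $\varepsilon$. ∎

## D Proof of Proposition 4

Use the layered network of Appendix B without reservoirs. Let all durations equal $\tau$, and set

$$k=\lceil3/\varepsilon\rceil,\quad L=\lceil2k/\varepsilon\rceil,\quad J=\tau,\quad R=\lceil\rho\rceil,\quad\beta=\varepsilon2^{-L-1}.$$

As in the reductions of [8], attach a pendant edge without contacts to each node of $U$. These edges have weight $1/|U|$, and all other edges have weight zero. The new nodes are never attacked and have bound one.

In case (a), close $Z$ permanently. The loss is at most $3/k\le\varepsilon$. An infection in a given period traces back to an attack along a walk $P$ that avoids $Z$. There are at most $\tau^{r(P)}$ choices for the times of its events. Given $F$, each choice has probability $w(P)$, because the events occur in distinct periods. Lemma 8(i) proves feasibility.

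In case (b), a static schedule with loss at most $1-\varepsilon$ opens at least $\varepsilon|U|$ nodes of $U$. At least $\varepsilon m/2$ vertices of $V_0$ then have at least $\varepsilon L/2\ge k$ open layers. At least $\beta m$ of them have the same set of open layers.

These vertices contain a $k$-vertex path of some $F$, which lifts to an open walk with increasing layers. By Lemma 8(ii), the probability that $F$ is drawn and that this walk carries an attack to its last node in periods $1,\dots,k$ exceeds $\rho$ times the bound of that node. The schedule is not $\rho$-feasible. ∎
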